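# Laplacian Eigenmaps with Approximate k-d Tree Neighbors: Continuum Limit and Inconsistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold learning on histograms can be accelerated by $(1+\varepsilon)$-approximate k-d tree search, and experiments suggest that the embedding hardly changes. We find the large-sample limit of this procedure for median-split trees on a class of flat, uniformly sampled statistical manifolds of dimension $d\ge2$, with $N$ observations, $K$ neighbors and $\log^3N\ll K\ll N$. The graph distances of ISOMAP are consistent for every $\varepsilon$. Along sequences on which $\log_2(N/K)$ converges modulo $d$, the graph Laplacian converges spectrally to a homogenized operator that depends on the tree. For every $\varepsilon>0$ there are manifolds in the class on which exact neighbors recover two parameters, while approximate neighbors collapse the two-dimensional eigenmap onto a parabola. With averaged edge weights this happens already for $d=2$. With binary weights we prove it when $d\log(1+\varepsilon)>220$. The worst-case anisotropy of the limit tends to one as $d\varepsilon\to0$ and is unbounded as $d\log(1+\varepsilon)\to\infty$. For large $\varepsilon$, a model with four bins has eigenvalue ratios that oscillate forever.

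## 1 Introduction

Many methods of dimension reduction start from a graph of nearest neighbors, among them ISOMAP (Tenenbaum et al., 2000) and Laplacian eigenmaps (Belkin and Niyogi, 2003). When the observations are probability distributions, Cheng, Panagiotelis and Hyndman (2021) build this graph by representing each distribution as a histogram on common bins. Hellinger distance then becomes Euclidean distance between square roots, so k-d trees (Friedman et al., 1977) apply, as does approximate search with a tolerance $\varepsilon$ (Arya et al., 1998). They report little change in the embeddings at $\varepsilon=1$ and leave the choice of tolerance open. We ask what the approximate procedure converges to. Do its mistakes average out as the sample grows?

For exact neighbors the limit is well understood. Ting et al. (2010) identify the limiting operator of nearest neighbor graphs, and Calder and García Trillos (2022) prove spectral convergence with rates. Stability has been studied under noisy and missing similarities (Levin and Lyzinski, 2017) and under bounded displacements of the points (Ageev and Aizenbud, 2026). Kileel et al. (2021) show that a non-Euclidean norm leads to an anisotropic limit. Breuel (2007) and Ram et al. (2009) point out that approximate distances say little about the ranks of the neighbors returned. None of these papers treats the errors made by a tree. Those errors have the same size as the neighborhoods, and they are dependent because all queries share the same cuts. To our knowledge, no continuum limit has been derived for them.

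Our first result is such a limit, for flat histogram models with uniformly distributed parameters and $\log^3N\ll K\ll N$. The rescaled search converges to a deterministic process, whose output depends on the position of the query among the cuts. The graph is therefore a nearly periodic medium, and its Laplacian homogenizes (Theorem 1). For this last step we use the corrector method, developed for nonlocal operators by Piatnitski and Zhizhina (2017), and the transport approach of García Trillos and Slepčev (2018).

Our second result is that the limit can be wrong for every $\varepsilon>0$. Suppose one parameter moves a few bins and the others move many. The tree then cuts mostly across the first parameter, and the search favors neighbors that agree with the query in it. A delay equation shows that the resulting anisotropy does not average out (Theorem 2). This holds for all $d\ge2$ with averaged weights, and for $d\log(1+\varepsilon)>220$ with binary weights. It can remove a parameter from the embedding (Corollary 1). The collapse itself is the familiar repetition of an eigendirection on a long rectangle (Goldberg et al., 2008), but here the search causes it.

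Section 2 describes the model and proves convergence. Section 3 treats histograms with many bins. Section 4 shows that for large $\varepsilon$ the full sequence may have no limit, and Section 5 discusses the choice of tolerance.

## 2 Continuum limit for statistical manifold learning

### 2.1 Notation

Fix $d\ge2$ and positive integers $q_1,\dots,q_d$, and put $T=2\sum_iq_i$. For $\theta\in\prod_i[-\beta_i,\beta_i]$, let $p_\theta$ be the histogram on $T$ bins in which, for each $i$ and each sign, $q_i$ bins have probability $(1\pm\sin2\theta_i)/T$. The vector $\sqrt{p_\theta/2}$ has coordinates $(\cos\theta_i\pm\sin\theta_i)/\sqrt{2T}$. Euclidean distance between these vectors is the Hellinger distance,
$$H^2(p_\theta,p_{\theta'})=\sum_i\frac{4q_i}{T}\sin^2\frac{\theta_i-\theta_i'}2 .$$
In the coordinates $u_i=\sqrt{q_i/T}\,(\theta_i+\beta_i)$, the manifold is therefore isometric to the box $Q=\prod_i[0,L_i]$, where $L_i=2\beta_i\sqrt{q_i/T}$. To exclude ties between splitting directions we assume
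$$|\log(2^n\beta_i/\beta_{i'})|\ge10\max_l\beta_l\qquad(i\ne i',\ n\in\mathbb Z).\tag{1}$$
If no $\beta_i/\beta_{i'}$ is an integer power of two, (1) can be arranged by shrinking all the $\beta_i$ by a common factor. We call this a *flat histogram model*.

The data $u^{(1)},\dots,u^{(N)}$ are independent and uniform on $Q$. Every bin has pooled probability $1/T$, as in the construction of Cheng et al. (2021). We give the algorithm the exact histograms, so all errors come from the search.

The tree and the search are Algorithms 7 and 8 of that paper. A node splits its points at the median of a coordinate of largest spread, and each leaf holds one point. Put $c=1+\varepsilon$. A query keeps a list of the $K+1$ closest points examined so far, itself included. Its *radius* $\delta$ is the largest distance in the list, or $\infty$ until the list is full. At each node the search first enters the child on the query's side of the cut. It then enters the other child only if the tightest bounding box of that child's points is within $\delta/c$ of the query.

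Let $A_{jk}=1$ if $k$ is in the final list of $j$, and $A_{jk}=0$ otherwise. The weights are either *binary*, $w_{jk}=\max(A_{jk},A_{kj})$, or *averaged*, $w_{jk}=(A_{jk}+A_{kj})/2$. Laplacian eigenmaps solve $(\mathbf D-\mathbf W)v=\lambda\mathbf Dv$, where $\mathbf W=(w_{jk})$ and $\mathbf D$ is the diagonal matrix of degrees. The eigenvalues are $0=\lambda_0\le\lambda_1\le\cdots$. Deleting the loops changes degrees by a factor $1+O(1/K)$ and affects nothing below.

Throughout, $N\to\infty$ with
$$K/\log^3N\to\infty,\qquad K/N\to0.\tag{2}$$
A sequence of sample sizes has *phase* $\varphi\in[0,d]$ if $\log_2(N/K)=dn_N+\varphi+o(1)$ with integers $n_N$. Every sequence has a subsequence with a phase. Along it, put
$$h=|Q|^{1/d}2^{-n_N-\varphi/d},\qquad \ell_i=2^{\varphi/d}L_i/|Q|^{1/d}.$$
Then $h^d\sim|Q|K/N$ and $Q/h=\prod_i[0,2^{n_N}\ell_i]$. We write $B_s$ for the centered ball of radius $s$, define $r$ by $|B_r|=1$, and put $a_0=\int_{B_r}z_1^2\,dz=r^2/(d+2)$.

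### 2.2 Limit of the nearest neighbor search

We start from a consequence of Theorem 1.1 of García Trillos and Slepčev (2015).

**Lemma 1.** *Almost surely, for large $N$ there is a map $\pi:Q\to\{1,\dots,N\}$ whose fibers have equal volume, with $\sup_u|u-u^{(\pi(u))}|=O((\log N)^{3/4}N^{-1/d})$.*

By (2), this displacement is $o(h)$. The relative Vapnik–Chervonenkis inequality also shows that, almost surely for large $N$, every axis-parallel box of probability $P$ contains
$$NP+O\big(\sqrt{NP\log N}+\log N\big)\tag{3}$$
points. We fix a sample sequence with both properties. In this subsection lengths are measured in units of $h$. Fibers of $\pi$ then have volume $(1+o(1))/K$, and Hellinger and Euclidean distances differ by $o(1)$ on bounded sets.

The radius never increases. Hence a point is examined whenever $c$ times its distance is less than the radius at its turn in the traversal. Let $r_j$ be the distance from $j$ to its true $K$-th neighbor. The final radius is at least $r_j$. It is at most $cr_j$, since otherwise every true neighbor would have been examined. Thus
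$$\text{the list of $j$ contains all points closer than $r_j/c$, and none farther than $cr_j$.}\tag{4}$$
By Lemma 1, $r_j=r+o(1)$ away from the boundary, and $r-o(1)\le r_j\le2r+o(1)$ everywhere.

In the orthant $[0,\infty)^d$, call the hyperplane $\{u_i=k2^n\ell_i\}$, with $k$ odd, a *wall* of direction $i$, level $n\in\mathbb Z$ and priority $2^n\beta_i$. The walls above a given priority cut the orthant into congruent *cells*, which form a *generation*. The *ideal tree* splits $Q/h$ along walls in decreasing order of priority.

**Lemma 2.** *Fix $\eta>0$. For large $N$, down to cells of volume $\eta$, the k-d tree splits in the same directions as the ideal tree, and its cuts are uniformly within $o(1)$ of the walls.*

*Proof.* Each coordinate is strictly monotone in one $\theta_i$, so nodes correspond to boxes. A node at depth $n$ holds $2^{-n}N+O(1)$ points. Put $e_n=(2^n\log N/N)^{1/2}$, which is $O(\sqrt{\log N/K})$ at the depths considered. By (3), the cut bisects a side of the box up to relative error $O(e_n)$, and the points span every side up to the same error.

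Inductively, the sides are ideal up to a factor $1+O(\sum_{j\le n}e_j)=1+o(1)$. The derivatives of $\cos\theta\pm\sin\theta$ have modulus in $[1-2\max\beta_l,\,1+\max\beta_l]$. So (1) forces the next split to have the ideal direction.

At the final depth $n$, a side at depth $j$ has length $O(2^{(n-j)/d})$. Since $d\ge2$, the accumulated displacement is $O(\sum_{j\le n}2^{(n-j)/d}e_j)=O(ne_n)=o(1)$. ∎

Fix a query $u$ lying on no wall, and use coordinates $z$ centered at $u$. Write $z\prec z'$ if the wall of highest priority separating $z$ from $z'$ has $z$ on the side of the origin. This is the order of traversal. With $\gamma$ the standard Gaussian measure, define the *time* of $z$ by $t(z)=\gamma\{z':z'\prec z\}$. It has the following property.

**(N)** *The level sets of $t$ are null, and so is $\{z:c|z|=\delta(t(z))\}$ for every nonincreasing function $\delta$.*

Indeed, a level set meets the interiors of at most two cells of each generation. Suppose the second set has positive volume. By the density theorem, it fills more than a fraction $1-2^{-d}$ of some small cell on which no coordinate of $z$ vanishes. The next $d$ splits halve that cell once in each direction. The subcell nearest the origin is visited first, the farthest is visited last, and both meet the set. This gives $z\prec z'$ in the set with $|z|<|z'|$, contradicting monotonicity.

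**Definition.** Let $U$ be a cell containing the origin. A *run* on $U$ consists of a nonincreasing $\delta:(0,\gamma(U))\to(0,\infty]$ and the set $E=\{z\in U:c|z|\le\delta(t(z))\}$, such that for all but countably many $\tau$,
$$\big|E\cap\{t<\tau\}\cap B_{\delta(\tau)}\big|\le1,\quad\text{with equality if }\delta(\tau)<\infty.\tag{5}$$
Its *output* $S$ is the part of $E$ of unit volume nearest to the origin.

The definition and the next two lemmas also apply to $U=\mathbb R^d$ with any time function satisfying (N). Sets are identified up to null sets.

**Lemma 3.** *Let $c>1$. If the sets $E,\tilde E$ of two runs agree outside a ball, then $E=\tilde E$.*

*Proof.* Suppose they agree outside $B_s$. The function $F(\tau)=\int_{t<\tau}(1_E-1_{\tilde E})$ is continuous and of bounded variation. Let $\tau^*=\sup\{\tau:\max(\delta,\tilde\delta)(\tau)>s\}$. If $\tau<\tau^*$ is not exceptional and $\delta(\tau)>\tilde\delta(\tau)$, then $\delta(\tau)>s$, and (5) gives
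$$F(\tau)=|E\cap\{t<\tau\}\cap B_{\delta(\tau)}|-|\tilde E\cap\{t<\tau\}\cap B_{\delta(\tau)}|\le0 .$$
On these times $dF\ge0$. The case $\delta<\tilde\delta$ is symmetric, so $F\,dF\le0$ and $F=0$ on $(0,\tau^*)$.

The sign of $1_E-1_{\tilde E}$, where it is nonzero, is determined by $t$. Hence $E=\tilde E$ on $\{t<\tau^*\}$. Every point of $E\cup\tilde E$ outside $B_{s/c}$ has $t\le\tau^*$. So the sets agree outside $B_{s/c}$, and we iterate. ∎

**Lemma 4.** *Let $t_n\to t$ almost everywhere, and let $\delta_n$ be nonincreasing. Suppose sets $E_n$ satisfy the following two conditions.*

*(a) For each $\eta>0$, up to sets whose volume in every ball tends to zero,*
$$\{c|z|+\eta<\delta_n(t_n(z))\}\subset E_n\subset\{c|z|-\eta\le\delta_n(t_n(z))\}.$$

*(b) For all but countably many $\tau$, the volume $|E_n\cap\{t_n<\tau\}\cap B_{\delta_n(\tau)}|$ is at most $1+o(1)$. It tends to $1$ along any subsequence on which $\delta_n(\tau)$ is bounded.*

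*Then a subsequence of $E_n$ converges locally in measure to the set $E$ of a run. The outputs, when defined, converge in measure.*

*Proof.* By Helly's theorem, a subsequence of $\delta_n$ converges to a nonincreasing $\delta$ at its continuity points. By (N), $\delta_n(t_n(z))\to\delta(t(z))\ne c|z|$ almost everywhere. Thus (a) gives $E_n\to E$, and (b) passes to the limit to give (5). Finally, if $S=E\cap B_s$, then $|E_n\cap B_s|\to1$. This set and the output of $E_n$ are nested, so they differ by volume $o(1)$. ∎

Let $R_0$ be the diameter of the cells with volume in $[2,4)$. Call a cell *large* for $u$ if it contains $u+B_{R_0+1}$. Every run on a large cell has $E\subset B_{R_0}$. To see this, let $U_0$ be the cell of volume in $[2,4)$ that contains the query. If $\delta\ge cR_0$ at some time after $U_0$ has been traversed, then all of $U_0$ counts in (5), which is impossible.

By Lemma 3, the output $S(u)$ is unique if a run exists. It depends only on the position of $u$ in any large cell, because a run restricts to a run on a smaller large cell. We set $S(u)=B_r$ if $u$ has no large cell, or if $c=1$.

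**Lemma 5.** *$S(u)$ exists for almost every $u$, and $B_{r/c}\subset S(u)\subset B_{cr}$. If $S_N(u)=\{z:\pi(u+z)\text{ is in the list of }\pi(u)\}$, then the average of $|S_N(u)\triangle S(u)|$ over $u\in Q/h$ tends to zero.*

*Proof.* For $c=1$ this is (4), so let $c>1$. Fix a generation, and fix a position in its cells that lies on no wall and is more than $R_0+1$ from the boundary. Let $u=u_N$ have this position in an arbitrary cell $U\subset Q/h$, and center coordinates at $u$.

Let $t_N(z)$ be the $\gamma$-measure of the fibers that precede $\pi(u+z)$ in the unpruned traversal. Let $\delta_N(\tau)$ be the radius once all points with $t_N<\tau$ have had their turn. Let $E_N=\{z\in U:\pi(u+z)\text{ is examined}\}$.

Lemmas 1 and 2 give $t_N\to t$ almost everywhere on $U$. They also show that the node corresponding to $U$ is traversed first. Condition (b) of Lemma 4 holds because a full list has $K+1$ entries. The first inclusion in (a) was noted before (4).

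For the second inclusion, take an examined point other than the query. Consider the largest node in which it is the first leaf of the traversal. That node passed the bounding box test immediately before the point was examined. The point's distance is therefore at most $\delta/c$ plus the diameter of the bounding box. Distinct points give distinct nodes. By Lemma 2, only boundedly many nodes inside $U$ have a bounding box of diameter above any fixed threshold. The corresponding fibers have vanishing volume, which proves (a).

Lemmas 3 and 4 now show that a run exists and that $E_N\to E\subset B_{R_0}$. Points outside $U$ are farther than $R_0+1-o(1)$, so $S_N(u)\to S(u)$. Since $U$ was arbitrary, this convergence is uniform over the cells of the generation. Apply dominated convergence over positions, using (4). The excluded positions have arbitrarily small density in a coarse generation. The inclusions also follow from (4). ∎

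### 2.3 Proof of convergence

Call a function *periodic* if it is periodic for the lattice of some generation. The map $u\mapsto S(u)$ agrees with a periodic map outside a periodic set of arbitrarily small density. Bounded functions $f$ with this property have a translation-invariant mean $\mathbb Ef$, the limit of their averages over $\prod_i[0,2^n\ell_i]$. Moreover, $f(\cdot/h)$ converges weakly to $\mathbb Ef$.

Let $J(u,z)$ be the maximum (binary weights) or the average (averaged weights) of $1_{S(u)}(z)$ and $1_{S(u+z)}(-z)$. Put $r_0=r/(2c)$ and $R=3cr$. For fields $f(u,z)$ and functions $\chi(u)$, write
$$\langle f,g\rangle=\mathbb E\int_{B_R}fg\,dz,\qquad\|f\|^2=\langle f,f\rangle,\qquad\nabla\chi(u,z)=\chi(u+z)-\chi(u).$$
Define
$$a_i=\inf_\chi\langle J,(z_i+\nabla\chi)^2\rangle,\qquad\bar D=\langle J,1\rangle,\tag{6}$$
where $\chi$ ranges over bounded periodic functions.

A field is a *flux* if $f(u+z,-z)=-f(u,z)$ and $\int_{B_R}f(u,z)\,dz=0$. Fluxes are orthogonal to all $\nabla\chi$. Dividing a step in $B_R$ into equal steps in $B_{r_0}$ gives the *chain inequality*
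$$\|\nabla\chi\|^2\le C\langle J,(\nabla\chi)^2\rangle,\tag{7}$$
where $C$ depends only on $c$ and $d$. The same argument works for functions on a convex domain.

**Lemma 6.** *For each $\eta>0$ there are bounded periodic $\chi_i$ and bounded periodic fluxes $\Phi_i$ with the following properties. With $f_i=z_i+\nabla\chi_i$, we have $\|Jf_i-\Phi_i\|\le\eta$. Both $\langle Jf_i,f_l\rangle$ and $\langle\Phi_i,z_l\rangle$ are within $\eta$ of $a_i1_{i=l}$.*

*Proof.* The function $e\mapsto\inf_\chi\langle J,(e\cdot z+\nabla\chi)^2\rangle$ is a squared distance to a subspace, hence a quadratic form. It is diagonal, because reflections of $\prod_i[0,2^n\ell_i]$ in its midplanes preserve the walls.

In the $J$-weighted seminorm, near-minimizers $f_i$ approach the component of $z_i$ orthogonal to gradients. Given $\eta'>0$, we can thus make $\langle Jf_i,f_l\rangle$ and $\langle Jf_i,z_l\rangle$ lie within $\eta'$ of $a_i1_{i=l}$. We can also ensure $|\langle Jf_i,\nabla\psi\rangle|\le\eta'\|\nabla\psi\|$ for all bounded periodic $\psi$.

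Choose a bounded periodic $J'$ with $J'(u+z,-z)=J'(u,z)$ and $\|(J-J')f_i\|\le\eta'$. On a common period, solve
$$1_{B_R}*\psi-|B_R|\psi=\int_{B_R}J'f_i\,dz .$$
The right side is bounded and has mean zero, so Fourier series give a solution in $L^2$. The equation then shows that $\psi$ is bounded. The field $\Phi_i=J'f_i-\nabla\psi$ is a flux, and $\|\nabla\psi\|^2=\langle J'f_i,\nabla\psi\rangle\le2\eta'\|\nabla\psi\|$. Take $\eta'$ small. ∎

We return to the original units and put $G_g(u,z)=(g(u+hz)-g(u))/h$. Double integrals below are over $u,u+hz\in Q$. The next statement is a case of Theorem 1.2 of Ponce (2004), which extends Bourgain et al. (2001).

**Lemma 7.** *If $g_N$ is bounded in $L^2(Q)$ and $\iint_{|z|\le r_0}G_{g_N}^2$ is bounded, then $(g_N)$ is precompact in $L^2(Q)$, with limit points in $H^1(Q)$.*

Eigenvectors are regarded as functions on $Q$ through $\pi$. Let $0=\mu_0\le\mu_1\le\cdots$ be the Neumann eigenvalues of $-\sum_ia_i\partial_i^2$ on $Q$. The eigenfunctions are the products $\prod_i\cos(\pi k_iu_i/L_i)$.

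**Theorem 1.** *Fix a flat histogram model, either weighting and $\varepsilon\ge0$, and assume (2). The following hold almost surely.*

*(i) Along every sequence with phase $\varphi$, $2h^{-2}\lambda_k\to\mu_k/\bar D$ for each fixed $k$, with coefficients given by (6) for that phase. The normalized $k$-th eigenvectors are precompact in $L^2(Q)$, and their limit points are eigenfunctions for $\mu_k$.*

*(ii) $c^{-d-2}\le a_i/a_0\le c^{d+2}$. If $\varepsilon$ is replaced by a sequence tending to zero, (i) holds with $a_i=a_0$ and $\bar D=1$.*

*(iii) Shortest path distances, with Hellinger edge lengths, converge uniformly to the geodesic distances $|u^{(j)}-u^{(k)}|$.*

*Proof.* Put $J_N(u,z)=w_{\pi(u),\pi(u+hz)}$ and
$$\mathcal E_N(f,g)=\iint J_NG_fG_g,\qquad\mathcal B_N(f,g)=\iint J_N\,f(u)g(u).$$
On functions constant on fibers, the eigenvalues of $\mathcal E_N$ relative to $\mathcal B_N$ are $\nu_{k,N}=2h^{-2}\lambda_k$. By (4), $J_N=1$ for $|z|\le r_0$ and $J_N=0$ for $|z|>R$. By Lemma 5, $J_N-J(\cdot/h,\cdot)\to0$ in $L^1$, and so in $L^2$. Hence $\int J_N\,dz$ is bounded above and away from zero, and converges weakly to $\bar D$.

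Take $\chi_i$ and $\Phi_i$ from Lemma 6. For a finite combination $\psi$ of products of cosines, put $F_\psi=\psi+h\sum_i\chi_i(u/h)\partial_i\psi$. Then
$$G_{F_\psi}=\sum_i\partial_i\psi(u)f_i(u/h,z)+O(h).$$
Consequently $\lim\mathcal E_N(F_\psi,F_\psi)=\sum_ia_i\int(\partial_i\psi)^2+O(\eta)$. Averaging $F_\psi$ over fibers does not increase $\mathcal E_N$, and the averages converge to $\psi$ in $L^2$. The min–max principle gives
$$\limsup\nu_{k,N}\le\mu_k/\bar D.\tag{8}$$

Now let $g_N$ be normalized $k$-th eigenvectors. By (8) and Lemma 7, along a subsequence $\nu_{k,N}\to\nu$ and $g_N\to g\in H^1(Q)$. By the chain inequality, $G_{g_N}$ is bounded in $L^2$ over $|z|\le R$.

Let $\psi$ be a product of cosines with eigenvalue $\mu$. Choose smooth $\zeta_i$, compactly supported in the interior of $Q$, with $(1+\|\Phi_i\|_\infty)\|\zeta_i-\partial_i\psi\|_{L^2}\le\eta$. The Cauchy–Schwarz inequality and the two properties of a flux give
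$$\mathcal E_N(F_\psi,g_N)=\sum_i\iint\zeta_i\,\Phi_i(u/h,z)\,G_{g_N}+O(\eta)+o(1)=-\sum_i\iint g_N\,\Phi_i(u/h,z)\,G_{\zeta_i}+O(\eta)+o(1).$$
Since $G_{\zeta_i}=\sum_lz_l\partial_l\zeta_i+O(h)$, the last expression converges, up to $O(\eta)$, to
$$\sum_{i,l}\langle\Phi_i,z_l\rangle\int\zeta_i\,\partial_lg=\sum_ia_i\int\partial_i\psi\,\partial_ig+O(\eta)=\mu\int\psi g+O(\eta).$$
On the other hand, both forms are unchanged when $F_\psi$ is averaged over fibers and paired with $g_N$. So $\mathcal E_N(F_\psi,g_N)=\nu_{k,N}\mathcal B_N(F_\psi,g_N)\to\nu\bar D\int\psi g$.

Letting $\eta\to0$ gives $(\mu-\nu\bar D)\int\psi g=0$ for every such $\psi$. Thus $g$ is an eigenfunction with eigenvalue $\nu\bar D$. The limits of eigenvectors $0,\dots,k$ are mutually orthogonal, so $\nu\bar D\ge\mu_k$. Together with (8), this proves (i).

For (ii), note that $1_{B_{r/c}}\le J\le1_{B_{cr}}$. For a kernel $1_{B_s}$, the field $1_{B_s}z_i$ is a flux, so $\chi=0$ is optimal in (6) and gives $a_0(s/r)^{d+2}$. If $\varepsilon\to0$, then (4) gives $J_N\to1_{B_r}$ directly, and the proof of (i) applies.

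For (iii), every edge has length $O(h)$, so its Hellinger and Euclidean lengths have ratio $1+o(1)$. This gives the lower bound. For the upper bound, follow the straight segment in steps of length about $r_0h/2$, and replace each step's endpoint by a data point within $o(h)$. ∎

## 3 Application to histograms with many bins

### 3.1 Search through parallel slabs

Let $\varepsilon>0$, and take $q_1=\dots=q_{d-1}=4^m$ and $q_d=1$, with the ratios of the $L_i$ fixed. As $m$ grows, the walls stay in place, but those of direction $d$ gain priority by a factor $2^m$. Write $z=(x,y)$ with $y=z_d$.

The mean $\mathbb E$ is the expectation for a random system of walls seen from the query. In this system the position of the query in each grid is uniform, and the directions are independent. Its law does not depend on $m$. Almost surely, the walls meeting any bounded set have bounded level.

Define the *slab order* on $\mathbb R^d$ as in Section 2.2, using only walls of direction $d$. Its time function depends only on $y$ and satisfies (N). Also $\{t<\tau\}=\{y\in I(\tau)\}$, where the $I(\tau)$ are nested intervals of positive length with $0$ in their closure.

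For runs in this order $E$ is unbounded, so Lemma 3 does not immediately give uniqueness. We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). If $k\in L^1(0,\infty)$ and its Laplace transform satisfies $1+\hat k\ne0$ on the closed right half-plane, then $1/(1+\hat k)=1-\hat\rho$ for some $\rho\in L^1(0,\infty)$.

Put $\Lambda=\log c$ and $k=(d-1)1_{[0,\Lambda]}$. A zero $\lambda\ne0$ of $1+\hat k$ would satisfy $\lambda+d-1=(d-1)e^{-\lambda\Lambda}$. This is impossible for $\operatorname{Re}\lambda\ge0$, by comparing moduli. Hence every bounded $f$ satisfies
$$\sup_{\xi\ge\xi_0}|f(\xi)|\le C\sup_{\xi\ge\xi_0}\Big|f(\xi)+(d-1)\int_\xi^{\xi+\Lambda}f\Big|,\tag{9}$$
with $C$ independent of $\xi_0$.

**Lemma 8.** *All runs for a given slab order have the same set $E$. Their output $S$ is invariant under orthogonal transformations of $x$. The moments $M_x=\int_Sz_1^2$ and $M_y=\int_Sy^2$ satisfy $M_y<M_x$ and $M_x\ge a_0$. If $d\Lambda\ge60$, then $M_y\le108a_0/(d\Lambda)$.*

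*Proof.* **The delay equation.** Slabs have infinite volume, so (5) makes $\delta$ finite. It also gives $\delta\ge r$, and $\delta(\tau)\to\infty$ as $\tau\to0$. Put $s_0=\inf\delta/c$. Letting $\tau\to1$ in (5) shows that $S=E\cap B_{cs_0}$.

For $s>s_0$, let $\sigma(s)=\sup\{\tau:\delta(\tau)\ge cs\}\in(0,1)$ and $I_s=I(\sigma(s))$. Then $E$ contains $B_{s_0}$ and meets the sphere of radius $s$ in the band $\{y\in I_s\}$. This gives the invariance.

Let $V(s)=|B_s\cap\{y\in I_s\}|$, and write the area of the band as $\kappa(s)V(s)/s$. The volume $|E\cap\{t<\tau\}\cap B_{cs}|$ is continuous in $\tau$. By (5), it is at most $1$ before $\sigma(s)$ and at least $1$ after, so it equals $1$ at $\sigma(s)$. Splitting this set at radius $s$ gives
$$V(s)+\int_s^{cs}\kappa(\rho)V(\rho)\frac{d\rho}\rho=1\qquad(s>s_0).\tag{10}$$
In particular $V$ is continuous, $0<V<1$, and $V(s_0+)=|B_{s_0}|$. Put $p(s)=V(s)/|B_s|$, so that $p(s)<(r/s)^d$.

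**Bounds on $\kappa$.** Let $-b_-$ and $b_+$ be the endpoints of $I_s\cap[-s,s]$. Let $A(y)$ be the $(d-1)$-volume of the section of $B_s$ at height $y$. The divergence theorem for the field $z$ gives
$$dV=\kappa V+b_+A(b_+)+b_-A(b_-).$$
The function $A$ is log-concave, so its hazard rate increases. Therefore
$$\frac{A(b_\pm)}{A(0)}\ge\frac{\int_{b_\pm}^sA}{\int_0^sA}\ge1-2p .$$
We also have $b_+A(b_+)+b_-A(b_-)\le V\le(b_++b_-)A(0)$ and $|B_s|\le sA(0)\sqrt{2\pi/d}$. It follows that
$$d-1\le\kappa\le\min(d,\,d-1+2p),\qquad b_++b_-\le2ps\sqrt{2\pi/d}\quad\text{if }p\le\tfrac14.\tag{11}$$

**Uniqueness.** Use $\xi=\log s$ as the variable. Given two runs, $I_s$ and $\tilde I_s$ are nested, so $V-\tilde V=\pm\int_{I_s\triangle\tilde I_s}A$ for large $s$. The difference $\kappa V-\tilde\kappa\tilde V$ is the same integral with $A$ replaced by
$$s\,\partial_sA=\frac{(d-1)s^2}{s^2-y^2}\,A .$$
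By (11), it equals $(d-1+o(1))(V-\tilde V)$ as $s\to\infty$. Subtract the two equations (10) and apply (9). This gives
$$\sup_{\xi\ge\xi_0}|V-\tilde V|\le o(1)\sup_{\xi\ge\xi_0}|V-\tilde V|\qquad(\xi_0\to\infty).$$
So the sets agree outside a ball, and Lemma 3 applies.

**Strict anisotropy.** On a hemisphere of radius $s$, the mean of $y^2$ over $\{0<y<b\}$ is at most $s^2/d$, and strictly less if $0<b<s$. Now $p$ is continuous, $p(s_0+)=1$ and $p(cs_0)<1$. Hence $1/2<p<1$ on an interval of radii in $(s_0,cs_0)$. On that interval one of $b_\pm$ lies strictly between $0$ and $s$. Thus
$$dM_y<\int_S|z|^2=(d-1)M_x+M_y,$$
which gives $M_y<M_x$. Among sets of unit volume the ball minimizes $\int|z|^2$, so $M_x\ge a_0$.

**The quantitative bound.** By (9), (10) and (11), $V\to1/(1+(d-1)\Lambda)\le2/(d\Lambda)$ as $s\to\infty$. Differentiating (10) gives $V'(\xi)=(\kappa V)(\xi)-(\kappa V)(\xi+\Lambda)$ almost everywhere. Since $V$ is bounded,
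$$V(\xi)=\int_\xi^\infty e^{-\int_\xi^{\xi'}\kappa}\,(\kappa V)(\xi'+\Lambda)\,d\xi'\le\frac1{d-1}\sup_{\xi'>\xi+\Lambda}(\kappa V)(\xi').$$
For $s>c^js_0\ge c^{j-1}r$ we have $p\le c^{-(j-1)d}$. Iterating the last bound with (11), for $d\Lambda\ge60$,
$$\sup V\le\frac2{d\Lambda}\prod_{j\ge0}\big(1+2c^{-jd}\big)\le v:=\frac{15}{d\Lambda}\le\frac14 .$$

Define $s_1$ by $|B_{s_1}|=4v$, so that $s_0<s_1\le r$. The ball $B_{s_1}$ contributes at most $4va_0$ to $M_y$. For $s>s_1$ we have $p\le(s_1/s)^d/4$. By (11), the band has area at most $dv/s$, and on it $y^2\le\frac\pi{2d}s^2(s_1/s)^{2d}$. These radii contribute at most $\pi vs_1^2/(4(d-1))\le\pi va_0$. Hence $M_y\le(4+\pi)va_0\le108a_0/(d\Lambda)$. ∎

### 3.2 Manifold learning results

**Theorem 2.** *Let $\varepsilon>0$ and $d\ge2$. There is $\varrho=\varrho(\varepsilon,d)>1$ with the following property. Fix the ratios $L_i/L_{i'}$, none of which is an integer power of two for $i\ne i'$. Take $q_1=\dots=q_{d-1}=4^m$ and $q_d=1$. For all sufficiently large $m$, all phases and all $i<d$:*

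*(i) with averaged weights, $a_i/a_d\ge\varrho$;*

*(ii) with either weighting, $a_i/a_d\ge d\log(1+\varepsilon)/220$, provided $d\log(1+\varepsilon)>220$.*

*Proof.* Let $m\to\infty$ with phases $\varphi_m\to\varphi$. Couple the systems of walls by dilating about the query. Almost surely, for almost every pair $z,z'$, the separating wall of highest priority eventually has direction $d$. The time functions therefore converge to that of the slab order.

Apply Lemma 4 to runs on large cells increasing to $\mathbb R^d$. It produces a run for the slab order. By Lemma 8, the outputs converge to a unique $S^\infty_\varphi$.

The same argument, applied to slab orders, shows that $S^\infty$ is continuous in measure under dilation of the walls. All outputs lie in $B_{cr}$. Bounded convergence and compactness now give
$$\sup_\varphi\mathbb E|S\triangle S^\infty_\varphi|\to0\qquad(m\to\infty).$$
Moreover, $\mathbb EM_x/\mathbb EM_y$ is a continuous function of $\log_2\ell_d$ modulo one. By Lemma 8 its minimum $\varrho^*$ exceeds $1$, and $\varrho^*$ depends only on $\varepsilon$ and $d$.

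Use averaged weights, and let $J^\infty$ be the kernel formed from $S^\infty$. Taking $\chi=0$ in (6) gives $a_d\le\mathbb EM_y+o(1)$.

Now let $i<d$. The set $S^\infty(u)$ depends only on $u_d$ and is symmetric in $z_i$. So $J^\infty z_i$ is a flux, and by (7),
$$\langle J,(z_i+\nabla\chi)^2\rangle\ge\langle J,z_i^2\rangle-2R\|J-J^\infty\|\,\|\nabla\chi\|+C^{-1}\|\nabla\chi\|^2\ge\langle J,z_i^2\rangle-CR^2\|J-J^\infty\|^2 .$$
Thus $a_i\ge\mathbb EM_x-o(1)$, uniformly in the phase. This proves (i) for any $\varrho\in(1,\varrho^*)$.

The binary kernel lies between the averaged kernel and twice that kernel. For either weighting, Lemma 8 therefore gives $a_i/a_d\ge d\Lambda/216-o(1)$, which proves (ii). ∎

**Corollary 1.** *Let $\varepsilon>0$ and $d\ge2$. Assume (2), and suppose that the weights are averaged or that $d\log(1+\varepsilon)>220$. There is a flat histogram model of dimension $d$ on which, almost surely and up to the sign and scale of each coordinate, the two-dimensional Laplacian eigenmap converges in $L^2$ to*
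$$\Big(\cos\frac{\pi u_d}{L_d},\ \cos\frac{\pi u_1}{L_1}\Big)\ \text{ with exact search},\qquad\Big(\cos\frac{\pi u_d}{L_d},\ \cos\frac{2\pi u_d}{L_d}\Big)\ \text{ with tolerance }\varepsilon .$$

*Proof.* Let $\varrho>1$ denote the applicable lower bound in Theorem 2. Choose admissible ratios with $L_d>L_1>\dots>L_{d-1}$ and $2/\sqrt\varrho<L_d/L_1<2$, and fix a large $m$.

With exact search all $a_i$ are equal. The two smallest nonzero eigenvalues are then simple and proportional to $L_d^{-2}$ and $L_1^{-2}$. With tolerance $\varepsilon$, we have $a_d/L_d^2<4a_d/L_d^2<a_i/L_i^2$ for all $i<d$ and all phases. Every sequence has a subsequence with a phase, so Theorem 1 gives both limits. ∎

For $d=2$ the first map is one-to-one, while the second takes its values on a parabola.

## 4 Application to histograms with four bins

The search can also distort the spectrum when both parameters move the same number of bins. In the next example the distortion depends on the phase.

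**Theorem 3.** *Take a flat histogram model with $d=2$, $q_1=q_2=1$ and $L_1=\sqrt2L_2$. Let $K=\lceil\sqrt N\rceil$ and use either weighting. With exact search, $\lambda_2/\lambda_1\to2$ almost surely. For every sufficiently large fixed $\varepsilon$, almost surely*
$$\liminf\lambda_2/\lambda_1\le1.5,\qquad\limsup\lambda_2/\lambda_1\ge2.8 .$$

*Proof.* The exact case follows from Theorem 1. The sequences $N=16^n$ and $N=4\cdot16^n$ have phases $0$ and $1$. Their systems of walls differ only by an exchange of the axes, which exchanges $a_1$ and $a_2$.

We study phase $0$ as $c\to\infty$. Here one generation consists of cells of unit area with sides $\ell_1=2^{1/4}$ and $\ell_2=2^{-1/4}$. Let $U_0$ be the unit cell of the query $u$, and let $\rho=\rho(u)$ be the distance to its farthest corner.

By (5), $\delta=\infty$ while $U_0$ is traversed, so $U_0\subset E$. At later times with $\delta\ge\rho$, the cell $U_0$ already supplies all the volume allowed in (5). Hence almost every $z\in E\setminus U_0$ has $\delta(t(z))\le\rho$, and $E\setminus U_0\subset B_{\rho/c}$.

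Put $\delta_*=\inf\delta\ge r$. Then $S=E\cap B_{\delta_*}$ has unit area, so $|U_0\setminus B_{\delta_*}|=O(c^{-2})$. This forces $\delta_*\ge\rho-O(1/c)$. Thus $S$ contains $U_0\cap B_r$ and $B_{(1-O(1/c))\rho/c}$, while $S\setminus U_0\subset B_{\rho/c}$.

The function $\rho$ is Lipschitz, including across cell boundaries. Let $F_i$ be a face orthogonal to direction $i$. For either weighting, the total $J$-weight from a cell to its neighbor across $F_i$ is
$$k_i=\big(\tfrac23+o(1)\big)c^{-3}\int_{F_i}\rho^3 .$$
The weight between diagonal neighbors is $O(c^{-4})$. In (6), choose $\chi$ so that $u_i+\chi$ is the $i$-th coordinate of the center of the cell. This gives $a_i\le(2+o(1))k_i\ell_i^2$.

Conversely, suppose $f=u_i+\chi$ has energy $\langle J,(\nabla f)^2\rangle=O(c^{-3})$, and let $\bar f$ be its average on each cell. The chain inequality within cells gives $\mathbb E(f-\bar f)^2=O(c^{-3})$. Each point has weight $O(c^{-2})$ to other cells, so $f-\bar f$ has energy $O(c^{-5})$ between cells. The increments of $\bar f$ in direction $i$ have mean $\ell_i$. By Jensen's inequality, $\bar f$ has energy at least $2k_i\ell_i^2$ between cells. The triangle inequality for this energy now gives $a_i=(2+o(1))k_i\ell_i^2$.

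On $F_1$ we have $\rho^2=\ell_2^2(2+w^2)$, and on $F_2$ we have $\rho^2=\ell_2^2(1+2w^2)$, with $w$ uniform on $[1/2,1]$. Since $|F_i|=1/\ell_i$,
$$\frac{a_1}{a_2}\to\sqrt2\;\frac{\int_{1/2}^1(2+w^2)^{3/2}\,dw}{\int_{1/2}^1(1+2w^2)^{3/2}\,dw}\in\big[\sqrt2,\ \sqrt2\,(3/2)^{3/2}\big].$$
For large $c$, the ratio $\alpha=a_1/a_2$ therefore lies in $[1.4,2.7]$. By Theorem 1, $\lambda_2/\lambda_1$ tends to $\max(2/\alpha,\alpha/2)\le1.5$ at phase $0$, and to $\min(4,2\alpha)\ge2.8$ at phase $1$. ∎

## 5 Conclusions

For flat histogram models under (2), a fixed search tolerance is asymptotically harmless for the distances used by ISOMAP. It can permanently change Laplacian eigenmaps. The change depends on how many bins each parameter moves, which is not a property of the Riemannian geometry.

The results also bear on tuning. The anisotropy $\max_ia_i/\min_ia_i$ never exceeds $(1+\varepsilon)^{2d+4}$, and it can be at least $d\log(1+\varepsilon)/220$. So the tolerance should be judged against the intrinsic dimension: $d\varepsilon\ll1$ is safe, and no fixed $\varepsilon>0$ is safe in all dimensions. There is also a simple repair. By (4), Lemma 1 and convexity of $Q$, the closest $\lfloor K/(2c^d)\rfloor$ neighbors in every list are exact for large $N$. Keeping only those gives an exact nearest neighbor graph.

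Several questions remain open. We have not proved anisotropy for binary weights when $d\log(1+\varepsilon)\le220$, and that constant is not optimized. For small $d\varepsilon$, the collapse in Corollary 1 relies on two eigenvalues being close. Our proofs do not cover fixed $K$, curved manifolds, nonuniform sampling or sliding-midpoint trees. In particular, they do not contradict the experiments of Cheng et al. (2021) with $K=20$. They show that the agreement seen there does not extend to a general large-sample guarantee.
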